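# Five-precision GMRES-based iterative refinement: convergence conditions that are sharp in the standard rounding model

Claude

*Autonomous unpublished manuscript*

**Abstract.** GMRES-IR5 solves $Ax=b$ by iterative refinement in working precision $u$, with an LU factorization in precision $u_f$, residuals in precision $u_r$, GMRES in precision $u_g$, and preconditioned products in precision $u_p$. The convergence conditions of Amestoy et al. for this algorithm are cubic in $\kappa(A)$. We show that, when GMRES is stopped by a backward error test with a tolerance of order $u_g$, the forward error converges if $u_r\kappa(A)$ and $\beta(u_g+(u_p+u_fu_g)\kappa(A))$ are sufficiently small. Here $\beta$ is the larger of $1$ and the norm of the preconditioned matrix. We then give a deterministic variant, based on rook pivoting and a lower bound on the pivots, from which $\beta$ disappears. If $u_g$, $u_p/u_f$, and $u_r/u_f$ are sufficiently small, its forward and backward errors both converge when $(u_r+u_p+u_fu_g)\kappa(A)$ is sufficiently small. Under the same assumptions on the precisions, one refinement step gives a backward error of order $u+u_p+u_fu_g$ with no restriction on $\kappa(A)$. The constants depend on the dimension, the element growth and, for the variant, the conditioning of two unit triangular factors. Examples of order four show that the terms involving $u_p+u_fu_g$ cannot be improved, apart from constants, in the standard model of floating-point arithmetic.

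**Key words.** iterative refinement, GMRES, mixed precision, rounding error analysis, backward error, forward error, rook pivoting

**AMS subject classifications.** 65G50, 65F05, 65F08, 65F10

## 1. Introduction

An LU factorization computed in low precision is cheap, and iterative refinement can recover from it an accurate solution of a linear system $Ax=b$. If the corrections are obtained by substitution, convergence is assured only when $u_f\kappa(A)$ is small, where $u_f$ is the unit roundoff of the factorization. Carson and Higham [8], [9] reached larger condition numbers by computing the corrections with GMRES, preconditioned by the factors. Amestoy, Buttari, Higham, L'Excellent, Mary, and Vieublé [1] made the two precisions inside GMRES free parameters. Their method, GMRES-IR5, is Algorithm 1.1.

**Algorithm 1.1** GMRES-IR5

1. Factorize $A\approx\widehat L\widehat U$ in precision $u_f$.
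2. Choose $x_0$, for instance $0$ or $\widehat U^{-1}\widehat L^{-1}b$.
3. **for** $i=0,1,\dots$ **do**
4. &emsp; $r_i=b-Ax_i$ in precision $u_r$.
5. &emsp; Solve $\widetilde Ad_i=\widehat U^{-1}\widehat L^{-1}r_i$, where $\widetilde A=\widehat U^{-1}\widehat L^{-1}A$, by modified Gram–Schmidt (MGS) GMRES in precision $u_g$. Use precision $u_p$ for the substitutions and the products with $A$.
6. &emsp; $x_{i+1}=x_i+d_i$ in precision $u$.
7. **end for**

The main result of [1], Theorem 3.2 there, gives the conditions

$$(u_g+u_p\kappa(A))(1+u_f^2\kappa(A)^2)\lll1,\tag{1.1}$$

$$(u_g+u_p\kappa(A))(1+u_f\kappa(A))\,\kappa(A)\lll1\tag{1.2}$$

for convergence of the forward and backward errors, respectively, where $\lll$ hides constants. Their derivation uses the first order estimate $\|\widetilde A\|\lesssim1+u_f\kappa(A)$. The experiments in [1] succeed up to eight orders of magnitude beyond (1.1), and the authors remark on the oddity that (1.2) is the stricter condition.

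Later work has treated general preconditioners. Buttari, Higham, Mary, and Vieublé [5] give a modular error analysis of GMRES. Carson and Daužickaitė [7], following Arioli and Duff [2], analyze flexible GMRES in four precisions. With a left preconditioner $M$, their backward error bound for the original system carries a factor $\min\{\kappa(M),\kappa(\widetilde A)\}$. Epperly, Greenbaum, and Nakatsukasa [10] obtain backward stability by refinement on the preconditioned normal equations, for a nearly perfect preconditioner and small $u\kappa(A)$. The work closest to ours is that of Buttari, Liu, Mary, and Vieublé [6], who bound the forward error of preconditioned GMRES with a separate term for each precision. In particular, the errors in the products with $A$ are amplified there by $\kappa(A)$ alone. Our forward error analysis shares this idea.

We ask what the best possible conditions are, and whether an inexpensive change to the algorithm can improve them. Let $\beta=\max(1,\|\widetilde A\|)$, and let GMRES be stopped by the test of section 3.1 with a tolerance of order $u_g$. Our starting point is that the correction is stable in a mixed forward–backward sense, and that $u_g$ enters the backward part only through the *product* $u_fu_g$ (Theorem 3.2). This leads to three results.

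First, if $u_r\kappa(A)\lll1$, then (1.1) and (1.2) can be replaced by

$$\beta\big(u_g+(u_p+u_fu_g)\kappa(A)\big)\lll1,\qquad \beta(u_g+u_p)\kappa(A)\lll1\tag{1.3}$$

(Theorem 3.3). With the estimate of $\beta$ used in [1], these conditions are quadratic in $\kappa(A)$ instead of cubic. In the standard model the first is sharp up to constants for all $\beta$ and all $\kappa(A)\ge u_f^{-1}$ (Theorem 3.4). It does not, in that model, ensure a backward error of order $u$ (Proposition 3.5).

Second, both the factor $\beta$ and the gap between the two conditions can be removed by deterministic safeguards. If $u_g+(u_p+u_r)/u_f\lll1$, both errors of Algorithm 4.1 converge under the single linear condition

$$(u_r+u_p+u_fu_g)\,\kappa(A)\lll1.\tag{1.4}$$

The hidden constants now also involve the conditioning of the unit triangular factors, as they do in [1] for $\widehat L$.

Third, under the same assumption on the precisions, one step of Algorithm 4.1 gives a backward error of order $u+u_p+u_fu_g$ whatever the value of $\kappa(A)$. Thus, with $u_p=u$, the factorization and GMRES can both use half the working digits without loss of backward stability. The last two results form Theorem 4.2, and Theorem 4.3 shows that the term $u_p+u_fu_g$ is sharp in both, again in the standard model. To our knowledge, the mixed stability result, the two results on Algorithm 4.1, and the lower bounds are new.

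Section 2 fixes the notation and assumptions. Section 3 analyzes GMRES-IR5 and section 4 its safeguarded variant. Section 5 evaluates the conditions for common arithmetics, and section 6 concludes.

## 2. Preliminaries

The matrix $A\in\mathbb R^{n\times n}$ is nonsingular, $b\neq0$, and the pivoting permutations have been applied in advance. Unsubscripted norms are 2-norms, $\kappa(A)=\|A\|\|A^{-1}\|$, and

$$\operatorname{cond}(A,x)=\frac{\||A^{-1}||A||x|\|}{\|x\|},\qquad \operatorname{berr}(\widehat x)=\frac{\|b-A\widehat x\|}{\|b\|+\|A\|\|\widehat x\|}.$$

Each row of $[A\ b]$ has at most $q$ nonzeros.

We work in the standard model [11, sect. 2.2]. Every arithmetic operation, square root, and conversion to a lower precision has a relative error bounded by the corresponding unit roundoff. Other conversions are exact, and there is no underflow or overflow. We assume that

$$u_r\le u\le\min(u_f,u_g),$$

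and that all five unit roundoffs are below the reciprocal of a suitable polynomial in $n$.

The preconditioner $M=\widehat L\widehat U$ is assumed nonsingular, and we set

$$E=M-A,\qquad \widetilde A=M^{-1}A,\qquad \beta=\max(1,\|\widetilde A\|),\qquad \omega=\frac{\||\widehat L||\widehat U|\|}{\|A\|}.$$

The quantity $\omega$ plays the role of the growth factor. The letter $c$ denotes a positive constant bounded by a fixed polynomial in $n$ and $\omega$, and its value may change between occurrences. We write $O(a)$ for a quantity of norm at most $ca$. A hypothesis $a\lll1$ means that $ca\le1$ for a sufficiently large such polynomial. The symbol $\asymp$ denotes equality up to absolute constant factors. No higher order terms are discarded.

We use four standard bounds [11, sect. 3.5, Thms. 8.5 and 9.3], in which the conversions are included. The factorization satisfies

$$\|E\|\le cu_f\|A\|.\tag{2.1}$$

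The solution of $Mz=w$ by substitution and the product $Av$, computed in precision $u_p$, satisfy

$$(M+\Delta M)\widehat z=w,\qquad \|\Delta M\|\le cu_p\|A\|,\tag{2.2}$$

$$\mathrm{fl}(Av)=(A+\Delta A)v,\qquad\|\Delta A\|\le cu_p\|A\|.\tag{2.3}$$

With $r_i=b-A\widehat x_i$ and $\gamma_q^r=qu_r/(1-qu_r)$, the computed residual is

$$\widehat r_i=r_i+f_i,\qquad |f_i|\le\gamma_q^r(|b|+|A||\widehat x_i|).\tag{2.4}$$

This residual is passed directly to the substitutions. If it is zero we take $\widehat d_i=0$. Finally, the update satisfies

$$\widehat x_{i+1}=\widehat x_i+\widehat d_i+\Delta x_i,\qquad|\Delta x_i|\le u|\widehat x_i+\widehat d_i|\le2u|\widehat x_{i+1}|.\tag{2.5}$$

## 3. Error analysis of GMRES-IR5

We first analyze the operations performed in precision $u_g$, assuming nothing about the matrix–vector products (section 3.1). We then bring in the preconditioner (section 3.2), derive the convergence conditions (section 3.3), and study their sharpness (section 3.4).

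### 3.1. MGS-GMRES with arbitrary products

All quantities in this subsection are computed ones. Let $z_0\ne0$ be the right-hand side given to GMRES, whose initial guess is zero. For $j\ge1$, let $z_j$ be the vector supplied as the product with the basis vector $v_j$. Step $j\ge0$ sets $w_0=z_j$ and evaluates, in precision $u_g$,

$$h_{ij}=v_i^Tw_{i-1},\quad w_i=w_{i-1}-h_{ij}v_i\quad(1\le i\le j),\qquad h_{j+1,j}=\|w_j\|,\quad v_{j+1}=w_j/h_{j+1,j}.$$

If $h_{j+1,j}=0$, we set $v_{j+1}=0$ and the process ends. Let $V_k=[v_1,\dots,v_k]$ and $Z_k=[z_1,\dots,z_k]$, and let $H_k$ be the $(k+1)\times k$ Hessenberg matrix with entries $h_{ij}$, $j\ge1$. Define

$$\nu_0=h_{10},\qquad\nu_k=1+\|H_k\|_F,\qquad\zeta_k=\max(1,\|z_1\|,\dots,\|z_k\|)\qquad(k\ge1).$$

The *GMRES vector* at step $k$ is the computed minimizer of $\|\nu_0e_1-H_ky\|$. The *FOM vector*, that of the full orthogonalization method [14], is the computed solution of the first $k$ equations of $H_ky=\nu_0e_1$. It is used only in section 4. Both vectors are obtained by Givens rotations and back substitution. So that they always exist, a zero on the diagonal of the triangular factor is replaced by $u_g\nu_k$.

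A vector $y\in\mathbb R^k$ *passes the test* if the computed value of

$$\eta_k(y)=\frac{\|\nu_0e_1-H_ky\|}{W_k(y)},\qquad W_k(y)=\nu_0+\nu_k\|y\|,$$

is at most a tolerance $\tau$. Algorithm 1.1 returns $\widehat d=\mathrm{fl}(V_ky)$ for the first GMRES vector that passes. Throughout the paper,

$$c_0u_g\le\tau\le1/8,\tag{3.1}$$

where $c_0$ is a polynomial in $n$ fixed in the next proof. The statements of the introduction correspond to $\tau=c_0u_g$.

As in Paige, Rozložník, and Strakoš [13], we locate a step at which the residual is small while the basis is still well conditioned.

**Theorem 3.1.** *For any vectors $z_0\ne0,z_1,\dots$, where $z_j$ may depend on $v_1,\dots,v_j$, there is a step $m$ with $1\le m\le n$ and $\sigma_{\min}(V_m)\ge2^{-1/2}$ for which the following hold.*

*(a) If $y$ passes the test at a step $k\le m$, then $\widehat d=\mathrm{fl}(V_ky)$ satisfies*

$$\|y\|\le2\|\widehat d\|,\quad \|\widehat d-V_ky\|\le cu_g\|y\|,\quad\|z_0\|\le c\zeta_k\|y\|,\quad\|z_0-Z_ky\|\le c\tau\zeta_k\|y\|.\tag{3.2}$$

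*(b) Either the GMRES vector at step $m$ passes the test, or $\sigma_{\min}(Z_m)\le c\tau\zeta_m$.*

*(c) The FOM vector at step $m$ passes the test.*

*Proof.* The constants in this proof depend only on $n$, and not on $c_0$. Put $\tau_0=\tau/10$. We choose $c_0$ so that each of the finitely many terms $cu_g$ below is at most $\tau_0/(8\sqrt{n+1})$. Since $\eta_k\le1$, it is evaluated with absolute error at most $cu_g$. Hence $y$ passes if $\eta_k(y)\le\tau/2$, and only if $\eta_k(y)\le2\tau$.

*The MGS relations.* We follow Björck [3]. Every nonzero $v_i$ has $\|v_i\|^2=1+O(u_g)$. At a step $j\le n$,

$$h_{ij}=v_i^Tw_{i-1}+O(u_g\|w_{i-1}\|),\qquad w_i=w_{i-1}-h_{ij}v_i+O(u_g\|w_{i-1}\|).$$

Thus $\|w_i\|\le(1+cu_g)\|w_{i-1}\|$, so that $\|w_i\|\le2\|z_j\|$, and $v_i^Tw_i=O(u_g\|z_j\|)$. Summing the updates and including the normalization gives

$$w_i=\sum_{l=i+1}^{j+1}h_{lj}v_l+O(u_g\|z_j\|),\qquad0\le i\le j.$$

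The case $i=0$ shows that $\|z_j\|\le c\nu_j$, and the bound on $\|w_i\|$ shows that $\nu_k\le c\zeta_k$ for $k\ge1$. Taking $i=0$, and then taking the inner product with $v_i$ for $1\le i\le j$, we obtain

$$z_j=\sum_{l=1}^{j+1}h_{lj}v_l+O(u_g\nu_j),\qquad\sum_{l=i+1}^{j+1}(v_i^Tv_l)h_{lj}=O(u_g\nu_j).\tag{3.3}$$

*The step $m$.* The matrices

$$T_k=[\nu_0e_1,\ H_k]\operatorname{diag}(\nu_0,\dots,\nu_k)^{-1}$$

are upper triangular, and each is a leading submatrix of the next. Let $t_k=\|T_k^{-1}e_{k+1}\|$, with $t_k=\infty$ if $h_{k+1,k}=0$. Then $t_0=1$. Let $N_k$ be the strictly upper triangular part of $V_{k+1}^TV_{k+1}$. The second relation in (3.3) says that $\|N_kT_k\|\le cu_g$. Consequently, if $k\le n$ and $t_0,\dots,t_k<1/\tau_0$, then

$$\|T_k^{-1}\|\le\sqrt{n+1}/\tau_0,\qquad\|N_k\|\le1/8,\qquad\|V_{k+1}^TV_{k+1}-I\|\le1/2.\tag{3.4}$$

The last inequality is impossible for $k=n$. There is therefore a first index $m\le n$ with $t_m\ge1/\tau_0$. Applying (3.4) with $k=m-1$ gives $\sigma_{\min}(V_m)\ge2^{-1/2}$ and $\|V_{m+1}\|\le2$.

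*Part (a).* The second bound in (3.2) is the usual one for a matrix–vector product. Together with $\sigma_{\min}(V_k)\ge2^{-1/2}$ it implies the first. From $\eta_k(y)\le1/4$ we get $\nu_0\le\nu_k\|y\|+W_k(y)/4$. Hence $\nu_0\le2\nu_k\|y\|$, which gives the third bound. The fourth follows from

$$z_0-Z_ky=V_{k+1}(\nu_0e_1-H_ky)+O(u_gW_k(y)),$$

which is a consequence of (3.3).

*Part (b).* It suffices to show that the GMRES vector $y$ passes when $\sigma_{\min}(Z_m)\ge3\tau\nu_m$. In that case (3.3) gives $\sigma_{\min}(H_m)\ge\tau\nu_m$. As $\sigma_{\min}(T_m)\le\tau_0$, there is a nonzero pair $(\alpha,p)\in\mathbb R\times\mathbb R^m$ with

$$\|\alpha\nu_0e_1-H_mp\|\le\tau_0(|\alpha|\nu_0+\nu_m\|p\|).$$

The lower bound on $\sigma_{\min}(H_m)$ excludes $\alpha=0$, so we may take $\alpha=1$.

By the backward stability of Givens rotations and substitution [11, sect. 19.6 and Thm. 8.5], $y$ exactly minimizes $\|g-Hy\|$ for some $g$ and $H$ with $\|g-\nu_0e_1\|\le cu_g\nu_0$ and $\|H-H_m\|\le cu_g\nu_m$. Therefore

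$$\|g-Hy\|^2+\|H(y-p)\|^2=\|g-Hp\|^2\le(2\tau_0W_m(p))^2.$$

Since $\sigma_{\min}(H)\ge9\tau_0\nu_m$, we have $\nu_m\|y-p\|\le\frac29W_m(p)$, and so $W_m(p)\le2W_m(y)$. It follows that $\eta_m(y)\le4\tau_0+cu_g\le\tau/2$.

*Part (c).* Let $y$ be the FOM vector, and let $a=(\nu_0,-\nu_1y_1,\dots,-\nu_my_m)^T$, so that $\|a\|\le W_m(y)$. The same backward stability results give

$$T_ma=\nu_0e_1-H_my=\begin{bmatrix}f\\ \rho\end{bmatrix},\qquad\|f\|\le cu_gW_m(y),\qquad \rho=-h_{m+1,m}y_m.$$

If $h_{m+1,m}=0$ then $\rho=0$. Otherwise we apply $T_m^{-1}$ and use (3.4) to obtain

$$|\rho|\,t_m\le\|a\|+\|T_{m-1}^{-1}f\|\le2W_m(y).$$

In both cases $\eta_m(y)\le2\tau_0+cu_g\le\tau/2$. ∎

### 3.2. Mixed stability of the correction

We do not convert the errors in the products into a perturbation of $\widetilde A$. We keep them as residuals of the original system, and use $M=A+E$ to split the GMRES residual into a forward part and a much smaller backward part. Define

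$$\epsilon=u_p+u_f\tau,\qquad\psi=\beta(\tau+\epsilon\kappa(A)).$$

**Theorem 3.2.** *Apply line 5 of Algorithm 1.1 to a vector $\widehat r\ne0$, and let $m$ be the step given by Theorem 3.1.*

*(a) Suppose that $u_p\|A\|\|M^{-1}\|\lll1$. If $y$ passes the test at a step $k\le m$, then $\widehat d=\mathrm{fl}(V_ky)$ satisfies*

$$A(\widehat d+\Delta d)=\widehat r+\Delta r,\qquad\|\Delta d\|\le c\beta\tau\|\widehat d\|,\qquad\|\Delta r\|\le c\beta\epsilon\|A\|\|\widehat d\|.\tag{3.5}$$

*(b) If $\psi\lll1$, then the hypothesis of (a) holds and the GMRES vector at step $m$ passes the test.*

*Proof.* Let $\bar z_j$ be the result of the substitutions before it is converted to precision $u_g$, so that $\|z_j-\bar z_j\|\le u_g\|\bar z_j\|$. By (2.2) and (2.3),

$$\begin{aligned}M\bar z_0&=\widehat r+g_0,&\|g_0\|&\le cu_p\|A\|\|\bar z_0\|,\\ M\bar z_j&=Av_j+g_j,&\|g_j\|&\le cu_p\|A\|(\|v_j\|+\|\bar z_j\|)\quad(j\ge1).\end{aligned}$$

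In particular $z_0\ne0$. Under the hypothesis of (a),

$$\|\bar z_j\|\le\beta\|v_j\|+\tfrac14(\|v_j\|+\|\bar z_j\|)\qquad(j\ge1),$$

whence $\|\bar z_j\|\le2\beta$. Collecting the columns, we have for every $k\le m$

$$M\bar Z_k=AV_k+G_k,\qquad\|G_k\|\le c\beta u_p\|A\|,\qquad\zeta_k\le3\beta.\tag{3.6}$$

Put $t=\bar z_0-\bar Z_ky$. By (3.2), $\|t\|\le c\beta\tau\|\widehat d\|$ and $\|g_0\|\le c\beta u_p\|A\|\|\widehat d\|$. Multiplying $t$ by $M=A+E$ gives

$$At+Et=\widehat r-AV_ky+g_0-G_ky.$$

This is (3.5) with

$$\Delta d=V_ky-\widehat d+t,\qquad\Delta r=g_0-G_ky-Et,$$

and the two bounds follow from (2.1), (3.2), and (3.6).

For (b), the inequality $\|M^{-1}\|\le\beta\|A^{-1}\|$ gives $u_p\|A\|\|M^{-1}\|\le\psi$. Thus (3.6) holds, and

$$V_m=(I+A^{-1}E)\bar Z_m-A^{-1}G_m.$$

If the GMRES vector failed the test, Theorem 3.1(b) would provide a unit vector $p$ with $\|\bar Z_mp\|\le c\beta\tau$. Then

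$$2^{-1/2}\le\|V_mp\|\le c\beta\tau(1+u_f\kappa(A))+c\beta u_p\kappa(A)=c\psi,$$

contrary to $\psi\lll1$. ∎

### 3.3. Convergence conditions

Write $\xi_i=x-\widehat x_i$ and $\ell=u+5qu_r\operatorname{cond}(A,x)$. Apart from the factor $5$, $\ell$ is the limiting forward error of [1], [9].

**Theorem 3.3.** *Let Algorithm 1.1 be run from any $\widehat x_0$, with the stopping test of section 3.1. If*

$$\phi=\beta\big(\tau+(u_p+u_f\tau)\kappa(A)\big)+u_r\kappa(A)\lll1,\tag{3.7}$$

*then every call to GMRES stops within $n$ iterations, and*

$$\|\xi_{i+1}\|\le c\phi\|\xi_i\|+\ell\|x\|,\tag{3.8}$$

$$\limsup_{i\to\infty}\operatorname{berr}(\widehat x_i)\le c\big(u+\beta\tau u_r\operatorname{cond}(A,x)\big).\tag{3.9}$$

*If in addition $\phi'=\beta(\tau+u_p)\kappa(A)\lll1$, then*

$$\|r_{i+1}\|_\infty\le c\phi'\|r_i\|_\infty+2qu_r\big(\|b\|_\infty+\|A\|_\infty\|\widehat x_i\|_\infty\big)+2u\|A\|_\infty\|\widehat x_{i+1}\|_\infty.\tag{3.10}$$

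*Proof.* By Theorem 3.2, GMRES stops at a step $k\le m\le n$ and (3.5) holds. If $\widehat r_i=0$, (3.5) holds trivially. Let $d_i=A^{-1}\widehat r_i=\xi_i+A^{-1}f_i$. Multiplying (3.5) by $A^{-1}$ gives $\|\widehat d_i-d_i\|\le c\psi\|\widehat d_i\|$, and hence

$$\tfrac12\|d_i\|\le\|\widehat d_i\|\le2\|d_i\|,\qquad\|\widehat d_i-d_i\|\le c\psi\|d_i\|.\tag{3.11}$$

From (2.4) and the inequalities $|b|\le|A||x|$ and $|\widehat x_i|\le|x|+|\xi_i|$, we get

$$\|A^{-1}f_i\|\le2\gamma_q^r\operatorname{cond}(A,x)\|x\|+cu_r\kappa(A)\|\xi_i\|.$$

By (3.11) and (2.5),

$$\|\xi_i-\widehat d_i\|\le c\psi\|\xi_i\|+2\|A^{-1}f_i\|,\qquad\|\xi_{i+1}\|\le(1+u)\|\xi_i-\widehat d_i\|+u\|x\|.$$

These three inequalities prove (3.8), because $4(1+u)\gamma_q^r\le5qu_r$. Under (3.7) we have $c\phi\le1/2$ and $\ell\le u+cu_r\kappa(A)\le1/8$. Therefore

$$\|\xi_i\|\le(c\phi)^i\|\xi_0\|+2\ell\|x\|,\qquad\|\widehat d_i\|\le2\|d_i\|\le4\|\xi_i\|+2\ell\|x\|.\tag{3.12}$$

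For the residual, (2.4), (2.5), and (3.5) give

$$r_{i+1}=(\widehat r_i-A\widehat d_i)-f_i-A\Delta x_i,\qquad\|\widehat r_i-A\widehat d_i\|\le c\beta(\tau+u_p)\|A\|\|\widehat d_i\|.\tag{3.13}$$

By (3.12), eventually $\|x\|/2\le\|\widehat x_i\|\le2\|x\|$, and $\limsup\|\widehat d_i\|\le10\ell\|x\|$. The left-hand side of (3.9) is thus at most $c(u+\beta(\tau+u_p)\ell)$. This implies (3.9), since $\beta(\tau+u_p)\le1$, $\beta u_p\operatorname{cond}(A,x)\le c$, and $u_r\le u$.

Finally, inserting $\|\widehat d_i\|\le2\|A^{-1}\|\|\widehat r_i\|$ in (3.13) yields

$$\|\widehat r_i-A\widehat d_i\|_\infty\le c\phi'(\|r_i\|_\infty+\|f_i\|_\infty),$$

and (3.10) follows from (2.4) and (2.5). ∎

The requirement $u_r\kappa(A)\lll1$ is the counterpart of the assumption $u\kappa(A)<1$ in [1]. To compare the remaining terms, take $\tau=c_0u_g$, $u_f\kappa(A)\ge1$, and the estimate $\beta\le cu_f\kappa(A)$ of [1]. The term $u_pu_f^2\kappa(A)^3$ in (1.1) and the term $u_pu_f\kappa(A)^3$ in (1.2) are then both replaced by $u_pu_f\kappa(A)^2$. The terms in $u_g$ are unchanged.

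### 3.4. Sharpness of the conditions

We call a choice of rounding errors *admissible* if it obeys the standard model. The data and the results of operations are then regarded as real numbers. Our lower bounds limit what can be proved in this model, and are not statements about a particular IEEE format.

**Theorem 3.4.** *Assume $u<u_f$. Let $K\ge u_f^{-1}$ and $B\ge1$ satisfy $B(u_p+u_fu_g)K\ge8$. There are a system of order four and admissible rounding errors for Algorithm 1.1 with partial pivoting such that*

$$\kappa(A)\asymp K,\qquad\beta\asymp B,\qquad\kappa(M)\asymp B/u_f,$$

*every call to GMRES passes the test, and $\xi_{i+1}=2\xi_i\ne0$ for all $i$. Either $x_0=0$ or $x_0=M^{-1}b$ may be used.*

*Proof.* Put $\sigma=1/K$ and $\lambda=\sigma/u_f\in(0,1]$, and let

$$A=\begin{bmatrix}1&1&0&0\\1&1+\sigma&1&1\\0&0&1&1\\1&1+u_f&1&1+u_f\end{bmatrix},\qquad M=\begin{bmatrix}1&1&0&0\\1&1+u_f&1&1-u_f\\0&0&1&1\\1&1&1&1+u_f/B\end{bmatrix}.$$

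Since $|M-A|\le u_f|A|$, converting $A$ to precision $u_f$ may produce $M$. All operations for which we specify no error are exact. Partial pivoting makes no interchanges and gives

$$\widehat L=\begin{bmatrix}1&0&0&0\\1&1&0&0\\0&0&1&0\\1&0&1&1\end{bmatrix},\qquad\widehat U=\begin{bmatrix}1&1&0&0\\0&u_f&1&1-u_f\\0&0&1&1\\0&0&0&u_f/B\end{bmatrix}.$$

The vectors $p_1=(e_2-e_1)/\sqrt2$ and $p_2=(e_4-e_3)/\sqrt2$ are orthonormal, and

$$\sqrt2A(p_1-p_2)=\sigma e_2,\qquad\sqrt2Ap_2=u_fe_4,$$

$$\sqrt2Mp_1=u_fe_2,\qquad\sqrt2M(p_1+p_2)=(u_f/B)e_4.$$

Hence

$$\widetilde Ap_1=(B+\lambda)p_1+Bp_2,\qquad\widetilde Ap_2=B(p_1+p_2).$$

The matrices $A$ and $M$ share their first and third columns, and these columns form a fixed basis together with $e_2$ and $e_4$. The estimates of $\kappa(A)$, $\beta$, and $\kappa(M)$ follow.

We claim that $\widetilde Ap_1$ can be computed as

$$(B-\lambda)p_1+Bp_2.\tag{3.14}$$

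If $u_fu_g\ge u_p$, then $\lambda\le Bu_g/4$. The relative change $2\lambda/(B+\lambda)$ in the first two components is then admissible in the conversion to precision $u_g$.

If $u_fu_g<u_p$, then $\sigma\le Bu_p/4$. Apart from the common factor $2^{-1/2}$, back substitution obtains the second component as $(\sigma+B-(1-u_f)B)/u_f$. A relative error $2\sigma/((1-u_f)B)\le u_p$ in the product $(1-u_f)B$ changes this value to $B-\lambda$. The first component is its negative, which proves the claim.

Now suppose that $\xi_i=t(p_1-p_2)$ with $t>0$. Then $z_0=t\lambda p_1$, and with (3.14) the Arnoldi process gives

$$v_1=p_1,\qquad v_2=p_2,\qquad\nu_0=t\lambda,\qquad H_2=\begin{bmatrix}B-\lambda&B\\B&B\\0&0\end{bmatrix}.$$

No vector passes at step 1. Indeed, if $\rho=\|\nu_0e_1-H_1y\|$, then $B|y|\le\rho$ and $\nu_0\le2\rho$, while $\nu_1\le3B$. Thus $\eta_1(y)\ge1/5>\tau$. At step 2 the GMRES vector is $(-t,t)^T$ and has zero residual. Therefore $\widehat d_i=-\xi_i$ and $\xi_{i+1}=2\xi_i$.

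It remains to arrange that $\xi_0=p_1-p_2$. If $x_0=0$, take $x=p_1-p_2$ and $b=Ax$. If $x_0=M^{-1}b$, then $\xi_0=(I-\widetilde A)x$. The restriction of $I-\widetilde A$ to the span of $p_1$ and $p_2$ has determinant $-B-(B-1)(1-\lambda)\ne0$, so a suitable $x$ exists. ∎

Two cases are instructive. With $K=u_f^{-1}$ and $B$ large, the iteration diverges although the left-hand side of (1.1) is only of order $u_g+u_p/u_f$. The estimate of $\|\widetilde A\|$ behind (1.1) must therefore be regarded as a hypothesis. With $B=u_fK$ that estimate is correct, and divergence is possible once $u_gu_f^2K^2\ge8$. This term of (1.1) cannot be removed by a better analysis in the same model.

The extra term in (3.9) cannot be removed either.

**Proposition 3.5.** *Suppose that (3.7) holds and that the columns of $A$ have equal norms. There are admissible rounding errors in lines 4–6 of Algorithm 1.1 for which*

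$$\liminf_{i\to\infty}\operatorname{berr}(\widehat x_i)\ge u_gu_r\operatorname{cond}(A,x)/c.$$

*Proof.* By perturbing the multiplications in line 4, we can obtain $|f_i|=u_r|A||\widehat x_i|$ with any signs. Choose them so that $\|A^{-1}f_i\|_\infty=u_r\||A^{-1}||A||\widehat x_i|\|_\infty$ and $\xi_i^TA^{-1}f_i\ge0$. Then $\|d_i\|\ge\max(\|\xi_i\|,\|A^{-1}f_i\|)$, and

$$u_r\operatorname{cond}(A,x)\|x\|\le\sqrt n\,\|A^{-1}f_i\|+cu_r\kappa(A)\|\xi_i\|\le c\|d_i\|.$$

Let $w$ be the result of line 5 without rounding errors, and let $w_j$ be a component of largest modulus. By (3.11), $|w_j|\ge\|d_i\|/(2\sqrt n)$. The last operation that forms this component may multiply it by $1+u_g$ or by $1-u_g$. With an exact update, the two resulting residuals differ by $2u_gw_jAe_j$, and $\|Ae_j\|\ge\|A\|/\sqrt n$. One of the choices therefore gives

$$\|r_{i+1}\|\ge u_gu_r\operatorname{cond}(A,x)\|A\|\|x\|/c.$$

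We make this choice at every step. The result follows because $\|\widehat x_i\|\le2\|x\|$ for all large $i$. ∎

When $u_r=u$, the backward error can thus remain well above $u$ if $u_g\operatorname{cond}(A,x)$ is large, even though the forward error has reached its limiting level. This accounts for the asymmetry noticed in [1].

## 4. A safeguarded variant of GMRES-IR5

Section 3.4 shows that further improvement requires a change to the algorithm. Algorithm 4.1 makes three changes.

**Algorithm 4.1** Safeguarded GMRES-IR5

1. Factorize $A\approx\widehat L\widehat U$ with rook pivoting in precision $u_f$.
2. Let $\theta$ be the largest power of 2 not exceeding $u_f\max_{i,j}|a_{ij}|$. Replace by $\theta$ every diagonal entry of $\widehat U$ of modulus less than $\theta$.
3. Set $x_0=0$.
4. **for** $i=0,1,\dots$ **do**
5. &emsp; $r_i=b-Ax_i$ in precision $u_r$.
6. &emsp; $s_i=\widehat U^{-1}\widehat L^{-1}r_i$ in precision $u_p$.
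7. &emsp; $x_i'=x_i+s_i$ in precision $u$. This is the vector returned on exit.
8. &emsp; Solve $\widetilde Ad_i=s_i$ as in Algorithm 1.1. Whenever the GMRES vector fails the test, try the FOM vector of the same step.
9. &emsp; $x_{i+1}=x_i+d_i$ in precision $u$.
10. **end for**

The first change, in lines 1 and 2, bounds $\beta$. The second, in line 7, damps the contribution to the residual of the forward part $\Delta d$ of (3.5). The vector $s_i$ is needed by GMRES anyway, so this costs one additional pair of substitutions in the whole computation. The third change guarantees that the inner solver stops even when $\widetilde A$ is numerically singular. It costs a multiple of $k^2$ operations at step $k$.

### 4.1. The preconditioner

Replacing tiny pivots is familiar from static pivoting [12], and rounding alone often enlarges the small singular values of a matrix [4]. Rook pivoting turns a lower bound on the pivots into a deterministic bound on $\|M^{-1}\|$.

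A rook pivot has maximal modulus in both its row and its column of the reduced matrix [11, sect. 9.1]. If it is zero, the multipliers are set to zero. After line 2 we can write $\widehat U=D\bar U$, where $D$ is diagonal with $|d_{ii}|\ge\theta$, and $\bar U$ is unit upper triangular with entries of modulus at most $1$. The entries of $\widehat L$ have modulus at most $1+u_f$. Define

$$\mu=\|\widehat L^{-1}\|\,\|\bar U^{-1}\|.$$

This quantity is at most $4^n$ times a polynomial in $n$, regardless of $\kappa(A)$. The analysis of [1] treats $\kappa(\widehat L)$ as a modest constant, and we treat $\bar U$ in the same way: *in this section, $c$ and $\lll$ refer to polynomials in $n$, $\omega$, and $\mu$.* The symbols $M$, $E$, $\beta$, and $\omega$ refer to the modified factors.

**Lemma 4.1.** *The factors of Algorithm 4.1 satisfy (2.1), (2.2), and*

$$\|M^{-1}\|\le\frac{c}{u_f\|A\|},\qquad\beta\le c.\tag{4.1}$$

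*Proof.* Line 2 does not decrease any entry of $|\widehat U|$, and it changes $\widehat L\widehat U$ by at most $2\theta\|\widehat L\|\le cu_f\|A\|$ in norm. Thus (2.1) persists. The bound (2.2) holds for any nonsingular triangular factors. Next, $\|M^{-1}\|\le\mu/\theta$ and $\theta\ge u_f\|A\|/(2n)$. Finally, $\widetilde A=I-M^{-1}E$. ∎

The upper bounds below use the preconditioner only through (2.1), (2.2), and (4.1). Constants polynomial in $n$ alone are therefore available at the price of a more expensive factorization. Given a backward stable singular value decomposition $A\approx\widehat P\Sigma\widehat Q^T$ in precision $u_f$, raise the singular values below $\theta$ to $\theta$, and take $M^{-1}=\widehat Q\Sigma^{-1}\widehat P^T$. The three properties then hold with such constants, because $\widehat P$ and $\widehat Q$ are orthogonal up to errors of order $u_f$.

### 4.2. Forward and backward errors

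**Theorem 4.2.** *Let $\epsilon_r=u_r+u_p+u_f\tau$, and assume that*

$$\frac{\epsilon_r}{u_f}=\tau+\frac{u_r+u_p}{u_f}\lll1.\tag{4.2}$$

*Then every inner solve of Algorithm 4.1 stops within $n$ iterations, and the following hold.*

*(a) For every nonsingular $A$,*

$$\operatorname{berr}(\widehat x_1')\le c\,(u+u_p+u_f\tau).\tag{4.3}$$

*(b) If $\phi_s=\tau+\epsilon_r\kappa(A)\lll1$, then (3.8) holds with $\phi_s$ in place of $\phi$, and for all $i\ge1$*

$$\frac{\|x-\widehat x_i'\|}{\|x\|}\le c\big(\ell+(c\phi_s)^i\big),\qquad\operatorname{berr}(\widehat x_i')\le c\big(u+\epsilon_r(c\phi_s)^{i-1}\big).\tag{4.4}$$

*Proof.* By (4.1) and (4.2), $u_p\|A\|\|M^{-1}\|\lll1$. By Theorem 3.1(c), each inner solve stops at a step $k\le m\le n$. Theorem 3.2(a) then shows that every correction satisfies (3.5), with $\beta\le c$.

Fix $i\ge1$, and set

$$S_i=\|b\|+\|A\|\|\widehat x_i\|,\qquad D_i=\|A\|\|\widehat d_{i-1}\|.$$

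Let $\Delta d$ and $\Delta r$ be the perturbations in (3.5) for $\widehat d_{i-1}$. From (2.4) and (2.5),

$$\widehat r_i=A(\Delta d-\Delta x_{i-1})+(f_i-f_{i-1}-\Delta r),\qquad\|f_i\|+\|f_{i-1}\|\le cu_r(S_i+D_i).$$

Since $(M+\Delta M)\widehat s_i=\widehat r_i$ and $\|M^{-1}\Delta M\|\le1/2$, we have $\|\widehat s_i\|\le2\|M^{-1}\widehat r_i\|$. We use $\|M^{-1}A\|\le c$ for the first part of $\widehat r_i$, and the bound on $\|M^{-1}\|$ in (4.1) for the second. This gives

$$u_f\|A\|\|\widehat s_i\|\le c\big(\epsilon_rD_i+(u_r+u_fu)S_i\big).\tag{4.5}$$

Line 7 computes $\widehat x_i'=\widehat x_i+\widehat s_i+\Delta x'$, where $\|\Delta x'\|\le3u(\|\widehat x_i\|+\|\widehat s_i\|)$. Its residual is

$$b-A\widehat x_i'=(E+\Delta M)\widehat s_i-f_i-A\Delta x'.$$

As $u\le u_f$ and $u_p\le u_f$, the bounds (2.1), (2.2), and (4.5) imply

$$\|b-A\widehat x_i'\|\le cu_f\|A\|\|\widehat s_i\|+cuS_i\le c(\epsilon_rD_i+uS_i).$$

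We also need a lower bound on the denominator of the backward error. Suppose that $D_i\le21S_i$. Since $u_r+u_fu\le\epsilon_r$, it follows from (4.5) and (4.2) that $\|A\|\|\widehat s_i\|\le c(\epsilon_r/u_f)S_i\le S_i/4$. Hence $\|b\|+\|A\|\|\widehat x_i'\|\ge S_i/2$. We have proved that

$$D_i\le21S_i\quad\Longrightarrow\quad\operatorname{berr}(\widehat x_i')\le c\,(u+\epsilon_rD_i/S_i).\tag{4.6}$$

For (a), $\widehat x_0=0$ and (2.5) give $D_1\le2S_1$. Then (4.3) follows from (4.6) and $u_r\le u$.

For (b), Lemma 4.1 gives $\phi\le c\phi_s$. The proofs of (3.8) and (3.12) use the inner solver only through (3.5), so both bounds hold here with $\phi_s$ in place of $\phi$. Since $\xi_0=x$, $c\phi_s\le1/2$, and $\ell\le1/8$, we have $\|\xi_i\|\le\frac34\|x\|$ for $i\ge1$. Thus $S_i\ge\|A\|\|x\|/4$, and (3.12) yields

$$D_i/S_i\le16(c\phi_s)^{i-1}+40\ell\le21.$$

The backward error bound now follows from (4.6), because

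$$\epsilon_r\ell\le u+cu_r\epsilon_r\kappa(A)\le cu.$$

The forward error bound follows from (3.12), the bound on $\Delta x'$, and $\|\widehat s_i\|\le2\beta\|A^{-1}\widehat r_i\|\le c\|d_i\|$. ∎

Part (a) concerns only the normwise backward error. When $A$ is extremely ill conditioned, $\widehat x_1'$ need not be close to $x$, just as for a backward stable direct method.

### 4.3. Sharpness

**Theorem 4.3.** *Let $u_f$ be a power of 2, with $u<u_f$ and $u_p\le u_f$, and put $\sigma=(u_p+u_fu_g)/8$. There are a system of order four with $\kappa(A)\asymp1/\sigma$ and admissible rounding errors for Algorithm 4.1 such that $\omega\asymp\mu\asymp1$ and, for every $i$,*

$$\xi_{i+1}=2\xi_i\ne0,\qquad\operatorname{berr}(\widehat x_i')\ge\sigma/C,$$

*where $C$ is an absolute constant.*

*Proof.* Take the matrices in the proof of Theorem 3.4 with $B=1$ and $K=1/\sigma$. Replace the first row of both $A$ and $M$ by $(1,1,1,1)$. This changes neither their action on $p_1$ and $p_2$ nor the order of magnitude of $\kappa(A)$. Rook pivoting accepts the diagonal pivots and gives

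$$\widehat L=I+(e_2+e_4)e_1^T,\qquad\widehat U=\begin{bmatrix}1&1&1&1\\0&u_f&0&-u_f\\0&0&1&1\\0&0&0&u_f\end{bmatrix}.$$

Here $\theta=u_f$, so no pivot is replaced, and $\omega\asymp\mu\asymp1$.

If $u_fu_g\ge u_p$, we obtain (3.14) as before. Otherwise $2\sigma\le u_p$, and we obtain it by letting the multiplication by $1+\sigma$ in $Ap_1$ act as a multiplication by $1-\sigma$. Take $x=p_1-p_2$. No vector, and in particular no FOM vector, passes the test at step 1. The earlier calculation therefore gives $\xi_i=2^ix$ and $\widehat s_i=2^i\lambda p_1$. The fourth component of $b-A\widehat x_i'$ is $-2^i\sigma/\sqrt2$, while $\|b\|+\|A\|\|\widehat x_i'\|$ is at most an absolute constant times $2^i$. ∎

## 5. Discussion of the precision combinations

Table 5.1 evaluates the conditions for six of the combinations considered in [1]. As there, all constants are set to one, so the entries indicate orders of magnitude and are not certified thresholds. We take $\tau=u_g$ and leave aside the requirement $u_r\kappa(A)\lll1$. For Theorem 3.3 we use the estimate $\beta=1+u_f\kappa(A)$ that underlies (1.1) and (1.2). For Theorem 4.2(b) we list $(u_p+u_fu_g)^{-1}$.

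**Table 5.1.** *Bounds on $\kappa(A)$ for convergence of the forward error (fwd) and the backward error (bwd). The letters B, H, S, and D stand for bfloat16, fp16, fp32, and fp64. The last column gives the largest $\kappa(A)$ for which the forward error converged in all the trials of [1, sect. 4.1].*

| $(u_f,u_g,u_p)$ | [1], fwd | [1], bwd | Thm. 3.3, fwd | Thm. 3.3, bwd | Thm. 4.2(b), both | Observed in [1] |
|---|---|---|---|---|---|---|
| BBS | $4\times10^3$ | $2\times10^2$ | $4\times10^3$ | $2\times10^2$ | $7\times10^4$ | $10^5$ |
| BSS | $1\times10^4$ | $2\times10^3$ | $7\times10^4$ | $5\times10^4$ | $2\times10^7$ | $10^7$ |
| BSD | $1\times10^6$ | $7\times10^4$ | $1\times10^6$ | $7\times10^4$ | $4\times10^9$ | $10^9$ |
| BDD | $8\times10^6$ | $1\times10^6$ | $2\times10^9$ | $1\times10^9$ | $9\times10^{15}$ | $10^{15}$ |
| HDD | $3\times10^7$ | $3\times10^6$ | $4\times10^9$ | $3\times10^9$ | $9\times10^{15}$ | – |
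| SSD | $1\times10^{10}$ | $1\times10^7$ | $7\times10^{10}$ | $1\times10^7$ | $3\times10^{14}$ | – |

The observed thresholds were obtained without safeguards. All four are within a factor ten of $(u_p+u_fu_g)^{-1}$, which is what Theorem 3.3 predicts if $\beta$ was modest in those trials. We have not carried out new experiments.

Condition (1.4) also gives a simple rule for choosing the precisions. The roundoffs $u_f$ and $u_g$ enter only through their product. Digits can therefore be moved between the factorization and the Krylov basis as long as (4.2) holds, and the condition gains little from making $u_fu_g$ smaller than $u_p$. The rule does not account for the number of GMRES iterations, which may grow with $u_f$ and which our analysis bounds only by $n$.

## 6. Conclusions

Under the hypotheses of Theorem 3.2, the backward part of the error in a GMRES-IR5 correction is of order $\beta(u_p+u_fu_g)$ when the tolerance is of order $u_g$. This gave convergence conditions that improve on those of [1]. In the standard model, the forward condition is sharp up to constants in its dependence on $\beta$, $u_f$, $u_g$, and $u_p$ when $\kappa(A)\ge u_f^{-1}$.

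With the safeguards of Algorithm 4.1, and precisions satisfying (4.2), both errors converge under one condition that is linear in $\kappa(A)$. A backward error of order $u+u_p+u_fu_g$ is then reached in one step for every nonsingular matrix. The constants depend on $n$, $\omega$, and $\mu$.

Rook pivoting is less convenient than partial pivoting for sparse and parallel solvers. Any other factorization satisfying (2.1), (2.2), and (4.1) would give the same guarantees, and finding a cheap one for sparse matrices is a natural next problem.
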